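# Tipping under Exploration: A Quadratic Threshold for Two-Item Repeat Consumption

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The hybrid model of repeat consumption scores each past consumption by the product of a recency weight and an item quality. We ask how far this product form can be relaxed when the weights are summable and the user explores a finite vocabulary with probability $\nu>0$ at each step. With exact product form, we show that the stationary law is unique and that long-run shares are Lipschitz in the exposure that items receive through exploration. We then show that multiplying a single weight of a single item by $1+\varepsilon$ can destroy both properties. For $\varepsilon\le 1/2$, $r\le 1/5$ and $\nu\le c\,r\varepsilon^2$, we construct a two-item model of this kind in which an item's share jumps from at most $r$ to at least $1-r$ as its exposure crosses one half. The weights are decreasing, heavy-tailed and not explicit. The threshold is optimal up to the absolute constant $c$: if $\nu>214\,r\varepsilon^2$, no two-item model within a factor $1+\varepsilon$ of product form has such a jump.

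**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Stochastic processes

**Keywords:** Repeat consumption; exploration; tipping; chains with long memory

## 1. INTRODUCTION

Some songs invite an immediate replay, while others are more welcome after a week. A person's habits are also interrupted now and then by a recommendation or a chance encounter. It is natural to expect that small differences between items wash out under these interruptions, and that recommending something a little more often makes it only a little more popular.

In this paper, we test this expectation in the hybrid model of Anderson, Kumar, Tomkins, and Vassilvitskii [1]. There, an item $e$ consumed $j$ steps ago is copied with probability proportional to $w(j)s(e)$, so all items share one recency curve. An obvious refinement gives each item its own curve $a_e(j)$. We show that the smallest such refinement can change the long-run behavior completely, and for two items we find the order of the exploration rate needed to prevent this.

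For recency alone, [1] shows that summable non-increasing weights let one item take over forever with positive probability. Our user explores with probability $\nu$ at each step, drawing an item from an *exposure* distribution $q$, so a complete takeover is impossible. We therefore study a softer form of tipping, in which an arbitrarily small advantage in exposure wins almost all consumption.

**The hybrid model does not tip.** For any finite vocabulary, summable weights and scores, the hybrid model has one stationary law. Changing $q$ by $d$ in total variation changes the long-run shares by at most $d/q(e^*)$, where $e^*$ is a best item (Theorem 1). This bound does not depend on the weights or on $\nu$.

**One altered weight can make it tip.** Take two items, and multiply the weight of an immediate replay of one of them by $1+\varepsilon$. For every $\nu\le c\,r\varepsilon^2$, we construct decreasing summable weights and scores under which the more exposed item receives a share of at least $1-r$ (Theorem 3). Past consumptions still contribute exactly additively, so an exact test of additivity, the property examined in [1, Section 6], cannot rule out this behavior.

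**The threshold is quadratic.** A distortion of $\varepsilon$ changes each choice probability by $O(\varepsilon)$, which suggests that exploration of order $\varepsilon$ is needed to overcome it. In fact order $\varepsilon^2$ suffices. In every two-item model within a factor $1+\varepsilon$ of product form, one fixed item always keeps at least a fraction $\nu/(\nu+64\varepsilon^2)$ of its exposure (Theorem 2). The critical exploration rate is therefore $\Theta(r\varepsilon^2)$, uniformly over $\varepsilon\le1/2$ and $r\le1/5$.

## 2. RELATED WORK

**Repeat consumption.** Benson, Kumar, and Tomkins [4] extend the model of [1] and study item lifetimes. Chierichetti, Kumar, and Tomkins [10] study limits of recency-based copying with power-law weights. Kumar et al. [20] analyze the equilibria of linear additive Markov processes. In the last two works the choice probabilities are linear in the history. Unequal scores make them nonlinear, because the normalizing constant depends on what was consumed.

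**Uniqueness for long memory.** Our processes are chains with complete connections [13]. Johansson and Öberg [18] prove uniqueness of the stationary law when the influence of the history beyond lag $n$ is square summable, and Berger et al. [5] reach a constant multiple of $n^{-1/2}$. These criteria do not cover $w(j)=j^{-\alpha}$ with $1<\alpha<3/2$. The Dobrushin condition of Fernández and Maillard [14] fails for these weights when scores differ and $\nu$ is small. Theorem 1 covers all summable weights. Its proof adapts coupling from the past [21] and the ancestral selection graph [19], in particular the device of stopping at a beneficial mutation [2].

**Non-uniqueness.** Bramson and Kalikow [8] obtained several stationary laws from majority votes over widely separated time scales; see also [6, 12]. The closest work to our example is that of Hulse [17], who used their approach for a logistic model and showed that the Dobrushin condition is essentially sharp. We also use separated time scales. The difference is that our rule is additive copying, arbitrarily close to a rule that has a unique law for *all* summable weights, and that we match the example with an impossibility result.

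**Other tools.** That weak perturbations of a copying process act through effective coefficients is familiar from voter model perturbations [11]. Theorem 2 gives an error bound of this type that is uniform over the weights. We also use an influence inequality [7, 15], and the principle that slow stochastic approximations spend little time near unstable points [3], which we prove in the form we need.

## 3. CONSUMPTION MODELS

### 3.1 Description of the models

Let $E$ be a finite vocabulary and let $I(\cdot)$ denote an indicator. A *table* consists of numbers $a_e(j)\ge0$, for $e\in E$ and $j\ge1$, with $a_e(1)>0$ and $\sum_j a_e(j)<\infty$. Fix $\nu\in(0,1)$ and a distribution $q$ on $E$ with full support. Starting from a finite nonempty history, the user chooses according to
$$
\Pr[x_n=e\mid\text{past}]=\nu q(e)+(1-\nu)\frac{\sum_j I(x_{n-j}=e)\,a_e(j)}{\sum_j a_{x_{n-j}}(j)},\tag{1}
$$
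where the sums run over the available lags. By additivity, $E$ may also be read as a set of categories, with each exploration introducing a new item of a random category.

**Hybrid model.** This is the case $a_e(j)=w(j)s(e)$.

**Distorted model.** A table has *distortion at most $\varepsilon$* if, for some $w$ and $s$,
$$
w(j)s(e)\le a_e(j)\le(1+\varepsilon)\,w(j)s(e)\quad\text{for all }e,j.
$$

**Tipping.** When $E=\{0,1\}$ we write $q$ for $q(1)$. A table *tips to depth $r$* at rate $\nu$ if, from every initial history, almost surely
$$
\limsup_n\frac1n\sum_{i=1}^n x_i\le r\ \text{ when }q<\tfrac12,\qquad
\liminf_n\frac1n\sum_{i=1}^n x_i\ge 1-r\ \text{ when }q>\tfrac12 .
$$

A *stationary law* is the law of a stationary sequence $(x_n)_{n\in\mathbb Z}$ satisfying (1) with all lags available. The *share* of $e$ under this law is $\Pr[x_0=e]$. A standard argument [9] connects stationary laws with finite histories.

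LEMMA 1. *From any initial history, almost surely, every limit point of the empirical item frequencies is the share vector of a stationary law. A weak limit of stationary laws with exposures tending to $q$ is a stationary law for $q$.*

PROOF. The right side of (1) is jointly continuous in $q$ and the infinite past, and its truncations converge uniformly. For each item $e$ and finite word $v$, the variables
$$
I(\text{the past at time }n\text{ ends in }v)\,\bigl(I(x_n=e)-\Pr[x_n=e\mid\text{past}]\bigr)
$$
are bounded martingale differences, so their averages tend to zero almost surely. Pad the history arbitrarily on the left. Every weak limit of the empirical distributions of the shifted sequence is then shift invariant and satisfies (1). Compactness gives the first claim, and continuity gives the second. □

### 3.2 Stability of the hybrid model

The only feature of the hybrid model that we need is that one curve lies above all the others.

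THEOREM 1. *Suppose an item $e^*$ has $a_{e^*}(j)\ge a_e(j)$ for all $e$ and $j$, as a best item does in the hybrid model. Then the stationary law is unique, and its share vector $\pi(q)$ satisfies*
$$
d_{TV}\bigl(\pi(q),\pi(q')\bigr)\le \frac{d_{TV}(q,q')}{q(e^*)}.
$$

PROOF. Give each time $n$ an exploration flag, set with probability $\nu$, an item $Q_n\sim q$, and an infinite list of proposals $(J,U)$. Here $\Pr[J=j]\propto a_{e^*}(j)$, $U$ is uniform on $[0,1]$, and all variables are independent. If the flag is set, put $x_n=Q_n$. Otherwise copy $x_{n-J}$ for the first proposal satisfying
$$
U\le a_{x_{n-J}}(J)/a_{e^*}(J).
$$
This is rejection sampling for (1). Almost surely each list contains a proposal, with $J=1$ and $U$ small, that is accepted whatever the past.

Now evaluate $x_n$ recursively. Open time $n$, and if its flag is not set, go through its proposals in order, evaluating each $x_{n-J}$ when it is needed. Store all computed values. Each newly opened time is, independently of everything seen so far, an exploration of $e^*$ with probability $\nu q(e^*)$. When this happens, *every* pending call accepts $e^*$ and returns it. Hence the recursion almost surely stops after opening finitely many times.

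Any stationary law can be generated by drawing the past before time $-T$ from that law and then applying the rule above. If the recursion for $x_n$ opens no time before $-T$, it returns the value so generated. Letting $T\to\infty$ shows that the recursion determines all finite-dimensional distributions. This proves uniqueness, and Lemma 1 gives existence.

For two exposures, use the same flags and proposals, and couple $Q_n,Q'_n$ so that they differ with probability $d=d_{TV}(q,q')$. Call an exploration *bad* if $Q_n\ne Q'_n$, and *good* if $Q_n=Q'_n=e^*$. The two evaluations of $x_0$ agree unless they open a bad time before any good time. A newly opened time is bad with probability $\nu d$, and is good or bad with probability at least $\nu q(e^*)$. So they disagree with probability at most $d/q(e^*)$. □

### 3.3 Small distortions

When two curves cross, neither item is obviously better. We show that one of them is still better up to an error of second order.

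THEOREM 2. *Fix $\nu$ and a two-item table of distortion at most $\varepsilon$, where $0<\varepsilon\le1/2$. There is an item $e$ whose share, for every $q$ and every stationary law, is at least*
$$
q(e)\,\frac{\nu}{\nu+64\varepsilon^2}.
$$
*In particular, if the table tips to depth $r<1/2$, then $\nu\le128\,r\varepsilon^2/(1-2r)$.*

PROOF. Consider a stationary law, and put $p=\mathbb E x_0$ and $v=p(1-p)$. If $a_1\ge a_0$ at every lag, the fraction in (1) for item 1 is at least the $a_0$-weighted average of the past. Thus $p\ge\nu q+(1-\nu)p$, so $p\ge q$. The case $a_0\ge a_1$ is symmetric.

Otherwise the ratios $a_1(j)/a_0(j)$ take values on both sides of 1, so they all lie in $[(1+\varepsilon)^{-2},(1+\varepsilon)^2]$. After rescaling the table we can write
$$
a_1(j)=c_j+d_j,\qquad a_0(j)=c_j-d_j,\qquad \sum_jc_j=1,\qquad |d_j|\le\varepsilon c_j .
$$
Let $P=\sum_jc_jx_{-j}$. The fraction in (1) for item 1 at time 0 equals $P+H$, where
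$$
H=\frac QZ,\qquad Q=\sum_{i,j}d_ic_j(x_{-i}-x_{-j})^2,\qquad Z=1+\sum_jd_j(2x_{-j}-1).
$$
We have $|Z-1|\le\varepsilon$ and $|Q|\le2\varepsilon P(1-P)$, so $|H|\le4\varepsilon P(1-P)$. Since $P(1-P)\le1/4$ and $\mathbb E[P(1-P)]\le v$, it follows that
$$
\|H\|\le2\varepsilon\sqrt v,\qquad|\mathbb EH-\mathbb EQ|\le4\varepsilon^2v,\tag{2}
$$
where $\|\cdot\|$ is the $L^2$ norm. With $\xi=x_0-\mathbb E[x_0\mid\text{past}]$,
$$
x_0=\nu q+(1-\nu)(P+H)+\xi,\qquad\text{so}\qquad \nu(p-q)=(1-\nu)\,\mathbb EH.\tag{3}
$$

Let $T$ be the unitary shift on $L^2$, with $Tx_n=x_{n-1}$. For $|z|=1$ define
$$
\hat c(z)=\sum_jc_jz^j,\qquad k(z)=\sum_{i,j}d_ic_j|z^i-z^j|^2 .
$$
Put $\beta=(1-\nu)(1-\varepsilon)$, $K=k(T)$ and $R=(1-\beta\hat c(T))^{-1}$. The operator $K$ is self-adjoint, and $\mathbb EQ=\langle\bar x,K\bar x\rangle$ for $\bar x=x_0-p$. Moreover,
$$
|k|\le2\varepsilon(1-|\hat c|^2)\le4\varepsilon(1-|\hat c|)\le4\varepsilon|1-\beta\hat c| .
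$$
By the spectral theorem, $\|KR\|\le4\varepsilon$ and $\|R\|\le1/\varepsilon$.

Let $F$ be $(1-\nu)(H+\varepsilon P)$ minus its mean. Then $\|F\|\le3\varepsilon\sqrt v$, by (2) and $\|P-p\|\le\sqrt v$. Subtracting $\beta P$ from the first equation in (3) and centering gives $\bar x=X+RF$, where $X=R\xi$. Hence $\|X\|\le4\sqrt v$, and
$$
|\mathbb EQ-\langle X,KX\rangle|=|\langle\bar x+X,\,KRF\rangle|\le5\sqrt v\cdot4\varepsilon\cdot3\varepsilon\sqrt v=60\varepsilon^2v .
$$
The shifts of $\xi$ are martingale differences, hence orthogonal, so the spectral measure of $\xi$ is uniform. Therefore
$$
\langle X,KX\rangle=\kappa\|\xi\|^2,\qquad
\kappa=\frac1{2\pi}\int_0^{2\pi}\frac{k(e^{it})}{|1-\beta\hat c(e^{it})|^2}\,dt .
$$
The number $\kappa$ depends neither on $q$ nor on the stationary law. If $\kappa\ge0$, then (2) and (3) give $\nu(q-p)\le64\varepsilon^2v\le64\varepsilon^2p$, which is the claim for item 1. If $\kappa\le0$, they give $\nu(p-q)\le64\varepsilon^2(1-p)$, which is the claim for item 0.

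Finally, suppose the table tips to depth $r$. Apply Lemma 1 and let $q(e)\uparrow1/2$ to get $r\ge\nu/(2\nu+128\varepsilon^2)$. □

## 4. TIPPING BEHAVIOR

We now show that Theorem 2 is tight, even when only one entry departs from product form.

THEOREM 3. *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le1/2$, $0<r\le1/5$ and $0<\nu\le c\,r\varepsilon^2$. Then there are a positive, decreasing, summable sequence $w$ and a score $s>0$ such that the table*
$$
a_0(j)=w(j)\ \ (j\ge1),\qquad a_1(1)=(1+\varepsilon)\,s\,w(1),\qquad a_1(j)=s\,w(j)\ \ (j\ge2)\tag{4}
$$
*tips to depth $r$ at rate $\nu$. At $q=1/2$ it has a stationary law in which item 1 has share at most $r$, and another in which it has share at least $1-r$.*

Item 1 gets a slightly lower score, which cancels its replay bonus to first order. What remains is a force of order $\varepsilon^2$ in favor of the more common item. A first time scale in $w$ turns this force into a steep response to older history. Each further time scale carries less weight but makes the response steeper, and in the limit the response is a jump.

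### 4.1 Description of the construction

We take $w(1)=1$ and $\sum_{j\ge2}w(j)=1$. We assume $c$ is small enough that $\nu\le1/100$, and we work at $q=1/2$ until Section 4.4. Rule (1) then picks item 1 with probability $f(x_{n-1},y)$, where $y=\sum_{j\ge2}w(j)x_{n-j}$ and
$$
f(0,y)=\frac\nu2+(1-\nu)\frac{sy}{A},\qquad 1-f(1,y)=\frac\nu2+(1-\nu)\frac{1-y}{B}.
$$
Here $u=1-s$, $A=2-uy$ and $B=1+(1+\varepsilon)s-uy$.

For $1/(1+\varepsilon)\le s\le1$ we have $u\le1/3$, $A\in[5/3,2]$ and $B\in[5/3,5/2]$. The $y$-derivatives of $f(0,y)$ and $f(1,y)$ are $(1-\nu)2s/A^2$ and $(1-\nu)(2+\varepsilon)s/B^2$. With $\delta=\nu/2$, we get
$$
\delta\le f\le1-\delta,\qquad \frac y3\le f(0,y)\le f(1,y)\le1-\frac{1-y}3,\qquad\frac14\le\partial_yf\le1.\tag{5}
$$

**Scores.** Define
$$
N(y)=sB-A=\varepsilon s^2-3u+u^2(1+y).
$$
For fixed $y\in[0,1]$, this is strictly increasing in $s$, negative at $s=1/(1+\varepsilon)$, and positive at $s=1$. Its root $s(y)$ is continuous and strictly decreasing in $y$. Put
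$$
y_0=10^{-6},\qquad s_-=s(1-y_0),\qquad s_+=s(y_0),\qquad S=[s_-,s_+].
$$
For each $s\in S$ there is then a $y_s\in[y_0,1-y_0]$ with
$$
N(y)=u^2(y-y_s),\qquad\text{and}\qquad u\ge\varepsilon s^2/3\ge\varepsilon/7.\tag{6}
$$

**Stages.** Let $\rho_0=1$. We will choose a small $\rho_1$ and set $\rho_{k+1}=\rho_k/2$ for $k\ge1$. Put $\lambda_k=\rho_{k-1}-\rho_k$. For rates $\gamma_k\in(0,1/2]$, also to be chosen, the weights are
$$
w(j)=\sum_{k\ge1}\lambda_k\gamma_k(1-\gamma_k)^{j-2}\qquad(j\ge2).
$$
They are positive and decreasing, and they sum to 1. The $k$th moving average is $Y^k_n=\sum_{j\ge2}\gamma_k(1-\gamma_k)^{j-2}x_{n-j}$, which satisfies
$$
Y^k_{n+1}=Y^k_n+\gamma_k(x_{n-1}-Y^k_n).
$$

*Stage $k$* replaces the contribution of all later averages by a constant $h$. For $(s,h)\in\Omega_k=S\times[0,\rho_k]$ and independent uniform variables $U_n$ on $[0,1]$, its rule is
$$
x_n=I\Bigl(U_n<f\Bigl(x_{n-1},\,h+\sum_{l\le k}\lambda_lY^l_n\Bigr)\Bigr).
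$$
This rule is monotone in the past and in $h$. Start it at time $-T$ from the all-zero past, and let $T\to\infty$. The increasing limit is a stationary solution that is non-increasing in each $U_n$. We use this solution unless a starting past is specified, and write $M_k(s,h)=\mathbb Ex_0$.

Superscripts $t,1$ and $t,0$ mean that $x_t$ is forced to be 1 or 0, by setting $U_t$ to 0 or 1. Let
$$
\chi=\sum_{t\le0}\mathbb E\bigl[x_0^{t,1}-x_0^{t,0}\bigr],
$$
and let $D_+$ denote the lower right derivative in $h$.

LEMMA 2. *There is a constant $C_k$, independent of $(s,h)\in\Omega_k$, such that stage $k$ started at time 0 from any past satisfies $|\sum_{n=0}^{m-1}(\mathbb Ex_n-M_k)|\le C_k$ for all $m$. The function $M_k$ is continuous on $\Omega_k$. Also $\chi<\infty$, and $D_+M_k\ge\chi/4$ for $h<\rho_k$.*

PROOF. Run two copies from different pasts with the same $U_n$. At any step they disagree with conditional probability at most $1-\nu$. After $j\ge1$ consecutive agreements, this probability is also at most $\sum_{l\le k}\lambda_l(1-\gamma_l)^{j-1}$, which is summable in $j$. So at any time there is a uniformly positive chance that they never disagree again. The expected number of disagreements is therefore at most a constant $C_k$.

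Taking one copy to be stationary proves the first claim. It also expresses $M_k$ as a uniform limit of continuous functions. By stationarity, $\chi\le1+C_k$.

Now replace $h$ by $h+\eta$ only at times $-T,\dots,0$. By monotonicity, the resulting mean of $x_0$ is at most $M_k(s,h+\eta)$. Given the earlier past, this mean is a finite sum of products of transition probabilities. By the product rule, its derivative at $\eta=0$ is
$$
\sum_{t=-T}^0\mathbb E\bigl[(\partial_yf\text{ at time }t)\,(x_0^{t,1}-x_0^{t,0})\bigr].
$$
Apply (5) and let $T\to\infty$. □

**The induction.** Let $\alpha_k=r(1-2^{-k-1})$ and $J_k=(\alpha_k,1-\alpha_k)$. For $k\ge1$ and $(s,h)\in\Omega_k$, the *drift* of stage $k$ is
$$
b(y)=M_{k-1}(s,h+\lambda_ky)-y .
$$
It does not depend on $\gamma_k$. We use two properties.

- Stage $k$ is *repelling* if, for all $(s,h)\in\Omega_k$, its drift is strictly increasing near each of its zeros in $J_{k-1}$.
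- Stage $k$ is *steep* if $D_+M_k\ge4/\rho_k$ at all $(s,h)\in\Omega_k$ with $h<\rho_k$ and $M_k(s,h)\in J_k$.

A continuous function whose lower right derivative is at least $L$ on an interval increases at rate at least $L$ there. Since $\lambda_{k+1}=\rho_k/2$ and $J_k$ is open, if stage $k$ is steep then stage $k+1$ is repelling.

### 4.2 The first stage

Stage 0 is a two-state Markov chain. Put $g(y)=f(0,y)+1-f(1,y)$, which lies in $[1/3,1]$ by (5). Then $M_0(s,y)=f(0,y)/g(y)$, and (6) gives
$$
b_0(y):=M_0(s,y)-y=\frac1{g(y)}\left[\nu\Bigl(\frac12-y\Bigr)+\frac{1-\nu}{AB}\,y(1-y)\,u^2(y-y_s)\right].\tag{7}
$$
As $\rho_1\to0$, the drift of stage 1 and its derivative converge uniformly to $b_0$ and $b_0'$.

LEMMA 3. *If $c$ is a sufficiently small absolute constant, then stage 1 is repelling for all sufficiently small $\rho_1$.*

PROOF. On $(0,1)$, $b_0$ is a smooth positive multiple of
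$$
\Gamma(y)=(1-\nu)u^2(y-y_s)+\nu\varphi(y),\qquad\varphi(y)=\frac{AB}2\Bigl(\frac1y-\frac1{1-y}\Bigr).
$$
On $[r/2,1-r/2]$ we have $|\varphi|\le5/r$. By (6), a zero $y$ in this interval satisfies
$$
|y-y_s|\le\frac{250\,\nu}{r\varepsilon^2}\le250c .
$$
For small $c$ it therefore lies in $[y_0/2,1-y_0/2]$, where $|\varphi'|$ is at most an absolute constant $C$. At such a zero, $\Gamma'\ge\varepsilon^2/50-C\nu>0$ if $c$ is small.

Thus $b_0'>0$ at every zero in the closure of $J_0$, for every $s\in S$. By compactness, the same holds for the drift of stage 1 when $\rho_1$ is small. □

Next we show that the two ends of $S$ favor opposite items.

LEMMA 4. *Fix a sufficiently small $\rho_1$ and let $\gamma_1\to0$. In stage 1, $\Pr[Y^1_0\le1/5]\to0$ at $(s,h)=(s_+,0)$, and $\Pr[Y^1_0\ge4/5]\to0$ at $(s,h)=(s_-,\rho_1)$.*

PROOF. We prove the first claim, for which $y_s=y_0$. The bounds we use are symmetric under exchanging the items, so the same argument proves the second.

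Write $Y=Y^1$, $\gamma=\gamma_1$, $y'=h+\lambda_1y$ and $g_n=g(h+\lambda_1Y_n)$. Define $Z_n=Y_n+\gamma x_{n-1}/g_n$. Since
$$
\mathbb E[x_n-x_{n-1}\mid\text{past}]=g_n\bigl(M_0(s,h+\lambda_1Y_n)-x_{n-1}\bigr),
$$
we have
$$
Z_{n+1}-Z_n=\gamma\omega_n+O(\gamma^2),\qquad\omega_n=b(Y_n)+\frac{x_n-\mathbb E[x_n\mid\text{past}]}{g_n}.
$$
Here $|\omega_n|\le4$. Given a past with $Y_n=y$, the mean of $\omega_n$ is $b(y)$, and its second moment is at least $y'(1-y')/9$ by (5).

We apply the test function
$$
G(z)=\int_0^ze^{-V(t)/\gamma}\,dt,\qquad V(t)=\frac{u^2\,t(t-1/4)}{2000}.
$$
With $\theta=V'(y)=u^2(y-1/8)/1000$,
$$
G(Z_{n+1})-G(Z_n)=\gamma e^{-V(Z_n)/\gamma}\Bigl(\int_0^{\omega_n}e^{-\theta t}\,dt+O(\gamma)\Bigr).
$$
By Taylor's theorem, the integral is at least $\omega_n-16\theta$ if $\theta\ge0$, and at least $\omega_n+|\theta|\omega_n^2/4$ if $\theta<0$. Its conditional mean is therefore at least
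$$
\ell(y)=b(y)-16\max(\theta,0)+\max(-\theta,0)\,\frac{y'(1-y')}{36}.
$$

We check that $\ell>0$ on $[0,1/2]$ in the limit $\rho_1=0$, where $b=b_0$ and $y'=y$. In (7), the factor $(1-\nu)/(gAB)$ lies in $[1/6,2]$.

- On $[1/8,1/2]$, we have $b_0\ge\frac7{384}u^2(y-y_0)>16\theta$.
- On $[y_0,1/8]$, we have $b_0>0$ and $\theta\le0$.
- On $[0,y_0]$, we have $b_0\ge\nu/4-2y_0u^2y(1-y)$, while $|\theta|/36\ge u^2/324000>2y_0u^2$.

So for small $\rho_1$ there is an $\ell_0>0$, independent of $\gamma$, with $\ell\ge\ell_0$ on $[0,1/2]$.

For small $\gamma$, the conditional mean increment of $G(Z_n)$ is now nonnegative when $Y_n\le1/2$. It is at least $\gamma\ell_0/2$ when $Y_n\le1/5$, because then $V(Z_n)\le0$. When $Y_n>1/2$, it is at least $-O(\gamma e^{-V(1/2)/\gamma})$. By stationarity the mean increment is zero, so $\Pr[Y_0\le1/5]=O(e^{-V(1/2)/\gamma})$. □

### 4.3 Adding a stage

In this subsection all earlier stages and $\rho_k$ are fixed. We write $Y=Y^k$ and $\gamma=\gamma_k$, and fix $a\in(\alpha_{k-1},\alpha_k)$.

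LEMMA 5. *If stage $k$ is repelling, then $\psi:=\sup_{\Omega_k}\Pr[a\le Y_0\le1-a]$ tends to 0 as $\gamma\to0$.*

PROOF. By compactness, it suffices to consider a sequence $\gamma\to0$ along which the parameters converge. Let $b$ be the drift at the limiting parameters. Since the stage is repelling, there is a $y^*$ in the closure of $J_{k-1}$ such that, within $J_{k-1}$, $b$ is negative below $y^*$ and positive above it.

We show that $\Pr[y^*\le Y_0\le1-a]\to0$. The interval $[a,y^*]$ is treated symmetrically. We may assume $y^*\le1-a$. Fix $z\in(1-a,1-\alpha_{k-1})$.

*Claim.* For each $y\in(y^*,z]$ there are constants $\sigma(y),\tau(y)>0$ with the following property. For any fixed $\tau'$ and all small $\gamma$, from any past with $Y_0\ge y$,
$$
\Pr[Y_n<z]\le e^{-\sigma(y)/\gamma}\qquad\text{whenever }\tau(y)\le\gamma n\le\tau'.
$$

To prove the claim, choose $\eta,\beta>0$ such that $b\ge2\beta$ on $W=[y-\eta,z+\eta]\subset J_{k-1}$. Fix an integer $m\ge2(C_{k-1}+1)/\beta$ and let $\Delta=m\gamma$.

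In $m$ steps, $Y$ moves by at most $\Delta$. So, except with probability $m\Delta$, these steps agree with stage $k-1$ run from the same past with the frozen parameter $h+\lambda_kY_0$. Since
$$
Y_m-Y_0=\gamma\sum_{n=0}^{m-1}(x_{n-1}-Y_n),
$$
Lemma 2 and the uniform continuity of $M_{k-1}$ give
$$
\mathbb E[Y_m-Y_0\mid\text{past}]\ge\Delta\bigl(b(Y_0)-\beta/2-o(1)\bigr)\ge\beta\Delta\qquad\text{if }Y_0\in W .
$$

The martingale part of $Z_i=Y_{im}$ has increments bounded by $2\Delta$. By Azuma's inequality, it falls by $\eta/2+\beta\Delta l/2$ over a given stretch of $l$ steps with probability at most
$$
\exp\Bigl(-\frac{(\eta/2+\beta\Delta l/2)^2}{8l\Delta^2}\Bigr)\le\exp\Bigl(-\frac{\eta\beta}{8\Delta}\Bigr).
$$
There are $O(\gamma^{-2})$ stretches before time $\tau'/\gamma$. Set $\sigma(y)=\eta\beta/(9m)$. Outside an event of probability $e^{-\sigma(y)/\gamma}$, we then have throughout this period
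$$
Z_j\ge Z_i-\eta/2+\beta\Delta(j-i)/2\qquad\text{whenever }Z_i,\dots,Z_{j-1}\in W .
$$
For $\Delta\le\eta/4$, induction on $j$ yields
$$
Z_j\ge\min\{\,y-\eta/2+\beta\Delta j/2,\ \ z+\eta/2-\Delta\,\}.
$$
Indeed, no earlier value lies below $W$. Apply the previous inequality from just after the last value above $W$, or from $i=0$ if there is none. It follows that $Y_n\ge z$ once $\gamma n\ge\tau(y):=5/\beta$. This proves the claim.

Now put $\sigma=\sigma(z)$, choose $\zeta>0$ with $\zeta\log(1/\delta)\le\sigma/2$, and let $L=\lfloor\zeta/\gamma\rfloor$. From any past, the event $x_0=\dots=x_{L-1}=1$ has probability at least $\delta^L\ge e^{-\sigma/(2\gamma)}$. If $Y_0\ge y^*$, then on this event
$$
1-Y_{L+1}\le(1-y^*)e^{-\zeta}+o(1).
$$
Hence $Y_{L+1}\ge y$ for some fixed $y\in(y^*,z]$. Take $n=L+1+\lceil\max(\tau(y),\tau(z))/\gamma\rceil$. Using the claim for $y$, then stationarity, then the claim for $z$,
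$$
\tfrac12e^{-\sigma/(2\gamma)}\Pr[y^*\le Y_0\le1-a]\le\Pr[Y_0<z\le Y_n]=\Pr[Y_n<z\le Y_0]\le e^{-\sigma/\gamma}.
$$
The lemma follows. □

An intermediate mean must therefore come from a mixture of a high and a low regime. We use the following inequality to show that the balance between them is very sensitive to $h$.

**Influence inequality** ([7, 15]; see [16, Chapter 4]). Let $\mathcal E$ be a monotone event, of probability strictly between 0 and 1, in finitely many independent uniform variables. Let $\mathrm{Inf}_t$ be the probability that its indicator is non-constant in the $t$th variable when the others are held fixed. For an absolute constant $c_0>0$,
$$
\sum_t\mathrm{Inf}_t\ge c_0\Pr[\mathcal E]\,(1-\Pr[\mathcal E])\,\log\frac1{2\max_t\mathrm{Inf}_t}.\tag{8}
$$

This extends to monotone events in $(U_t)_{t\le0}$ with $\sum_t\mathrm{Inf}_t<\infty$. To see this, apply (8) conditionally on $(U_t)_{t<-T}$ and let $T\to\infty$. By backward martingale convergence and the zero–one law, the conditional probability and each conditional influence converge in $L^1$ to their unconditional values. By dominated convergence, the influence vectors converge in expected $\ell^1$ distance. Now pass to an almost surely convergent subsequence.

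LEMMA 6. *If stage $k$ is repelling, then it is steep for all sufficiently small $\gamma$.*

PROOF. Suppose $M_k(s,h)\in J_k$, and put $d=(1/2-a)/2$. For $y\in[1/2-d,1/2+d]$, consider the monotone event $\mathcal E_y=\{Y_0\ge y\}$. Since $\mathbb EY_0=M_k$, both this event and its complement have probability at least $\alpha_k-a-\psi$. By Lemma 5, this is bounded away from zero for small $\gamma$.

Let $\Delta_t=Y_0^{t,1}-Y_0^{t,0}\ge0$. The coefficients defining $Y_0$ sum to 1 and are each at most $\gamma$. By stationarity,
$$
\sum_t\mathbb E\Delta_t=\chi,\qquad\mathbb E\Delta_t\le\gamma\chi .
$$
The influence of $U_t$ on $\mathcal E_y$ is $\Pr[Y_0^{t,0}<y\le Y_0^{t,1}]$, whose integral over all $y$ is $\mathbb E\Delta_t$. So some $y\in[1/2-d,1/2+d]$ has total influence at most $\chi/(2d)$. Fix this $y$.

If $Y_0^{t,0}<y\le Y_0^{t,1}$, then either $Y_0^{t,1}\in[a,1-a]$ or $\Delta_t>d$. The variable $Y_0^{t,1}$ is independent of $U_t$ and equals $Y_0$ when $U_t<\delta$, so the first alternative has probability at most $\psi/\delta$. By Markov's inequality, the second has probability at most $\gamma\chi/d$. Now (8) gives
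$$
\chi\ge c_1\log\frac1{2(\psi/\delta+\gamma\chi/d)},
$$
where $c_1>0$ is independent of $\gamma$, $s$ and $h$. For small $\gamma$, this is incompatible with $\chi\le16/\rho_k$. Lemma 2 then gives $D_+M_k\ge4/\rho_k$. □

### 4.4 Passing to the limit

PROOF OF THEOREM 3. Choose $\rho_1$ small enough for Lemmas 3 and 4. By Lemmas 4, 5 and 6, we can choose $\gamma_1$ so that stage 1 is steep and
$$
M_1(s_-,\rho_1)<\tfrac12<M_1(s_+,0).
$$
Each steep stage makes the next one repelling. Lemma 6 therefore lets us choose $\gamma_2,\gamma_3,\dots$ in turn so that every stage is steep. This defines $w$.

Monotone coupling gives $M_1(s,0)\le M_k(s,h)\le M_1(s,\rho_1)$ on $\Omega_k$. By continuity, some $s_k\in S$ has $M_k(s_k,\rho_k/2)=1/2$. If $M_k(s_k,\cdot)$ stayed in $J_k$ on either half of $[0,\rho_k]$, steepness would make it change by at least 2. Since it is non-decreasing, we conclude that
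$$
M_k(s_k,0)\le r,\qquad M_k(s_k,\rho_k)\ge1-r .
$$
Let $s$ be a limit point of $(s_k)$, and consider the table (4).

Fix $\eta>0$. For a suitable large $k$, the probability that this table picks item 1 at $q=1/2$ is within $\nu\eta/2$ of the corresponding probability in stage $k$ with score $s_k$. This holds uniformly over infinite pasts and over $h\in[0,\rho_k]$. Raising the exposure to $q\ge1/2+\eta$ adds at least $\nu\eta$. So at every past, the table picks item 1 with greater probability than stage $k$ does at $(s_k,\rho_k)$.

Take any stationary law for this exposure, draw a past from it, and run both rules forward with the same $U_n$. Since stage $k$ is monotone, the table's sequence dominates the stage-$k$ sequence at all times. By Lemma 2, the share of item 1 is at least $M_k(s_k,\rho_k)\ge1-r$. Symmetrically, every stationary law with $q\le1/2-\eta$ gives item 1 a share of at most $r$.

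Since $\eta$ is arbitrary, the first part of Lemma 1 shows that the table tips to depth $r$. The second part, with $q\to1/2$ from each side, gives the two stationary laws. □

COROLLARY 1. *For $0<\varepsilon\le1/2$ and $0<r\le1/5$, the supremum of the exploration rates at which some two-item table of distortion at most $\varepsilon$ tips to depth $r$ lies between $c\,r\varepsilon^2$ and $214\,r\varepsilon^2$.*

PROOF. Combine Theorems 2 and 3. □

**Finite windows.** Fitted models use finitely many lags, and so cannot have an exact jump. However, the comparison in the proof of Theorem 3 has a margin of $\nu\eta/2$, so it survives truncating the table at a sufficiently large lag. Thus for every $\eta>0$ there is a finite-window table of the form (4) whose share moves from at most $r$ to at least $1-r$ as $q$ moves from $1/2-\eta$ to $1/2+\eta$. By Theorem 1, the share in any hybrid model moves by at most $4\eta$ over the same range.

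## 5. CONCLUSIONS

We studied how far the product form of the hybrid model can be relaxed, for summable weights and a user who explores. First, product form guarantees a unique stationary law and a bounded response to exposure. Second, altering one weight of one item by an arbitrarily small factor can remove both guarantees. Third, for two items, the exploration rate needed to prevent tipping to depth $r$ under distortion $\varepsilon$ is $\Theta(r\varepsilon^2)$.

This is a worst-case threshold, and our constant $c$ is very small. The weights in the example are not explicit. By [18], an exact jump requires tail sums that are not square summable, so it cannot occur with the exponential cutoffs fitted in [1]. We leave open whether it can occur for pure power laws with exponent in $(1,3/2]$, whether $\nu\gg\varepsilon^2$ also excludes small jumps, and what the threshold is for larger vocabularies.

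## 6. REFERENCES

[1] A. Anderson, R. Kumar, A. Tomkins, and S. Vassilvitskii. The dynamics of repeat consumption. In *WWW*, 2014.

[2] E. Baake, F. Cordero, and S. Hummel. A probabilistic view on the deterministic mutation–selection equation: dynamics, equilibria, and ancestry via individual lines of descent. *Journal of Mathematical Biology*, 77, 2018.

[3] M. Benaïm. Recursive algorithms, urn processes and chaining number of chain recurrent sets. *Ergodic Theory and Dynamical Systems*, 18, 1998.

[4] A. R. Benson, R. Kumar, and A. Tomkins. Modeling user consumption sequences. In *WWW*, 2016.

[5] N. Berger, D. Conache, A. Johansson, and A. Öberg. Doeblin measures: uniqueness and mixing properties. arXiv:2303.13891.

[6] N. Berger, C. Hoffman, and V. Sidoravicius. Nonuniqueness for specifications in $\ell^{2+\epsilon}$. arXiv:math/0312344.

[7] J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson, and N. Linial. The influence of variables in product spaces. *Israel Journal of Mathematics*, 77, 1992.

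[8] M. Bramson and S. Kalikow. Nonuniqueness in $g$-functions. *Israel Journal of Mathematics*, 84:153–160, 1993.

[9] L. Breiman. The strong law of large numbers for a class of Markov chains. *Annals of Mathematical Statistics*, 31, 1960.

[10] F. Chierichetti, R. Kumar, and A. Tomkins. Asymptotic behavior of sequence models. In *WWW*, pages 2824–2830, 2020.

[11] J. T. Cox, R. Durrett, and E. A. Perkins. Voter model perturbations and reaction diffusion equations. *Astérisque*, 349, 2013.

[12] J. C. A. Dias and S. Friedli. Uniqueness vs. non-uniqueness in complete connections with modified majority rules. arXiv:1309.7550.

[13] W. Doeblin and R. Fortet. Sur des chaînes à liaisons complètes. *Bulletin de la Société Mathématique de France*, 65, 1937.

[14] R. Fernández and G. Maillard. Chains with complete connections: general theory, uniqueness, loss of memory and mixing properties. *Journal of Statistical Physics*, 118, 2005.

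[15] E. Friedgut and G. Kalai. Every monotone graph property has a sharp threshold. *Proceedings of the AMS*, 124, 1996.

[16] G. Grimmett. *Probability on Graphs*. Cambridge University Press, 2010.

[17] P. Hulse. An example of non-unique $g$-measures. *Ergodic Theory and Dynamical Systems*, 26, 2006.

[18] A. Johansson and A. Öberg. Square summability of variations of $g$-functions and uniqueness of $g$-measures. *Mathematical Research Letters*, 10, 2003.

[19] S. M. Krone and C. Neuhauser. Ancestral processes with selection. *Theoretical Population Biology*, 51, 1997.

[20] R. Kumar, M. Raghu, T. Sarlós, and A. Tomkins. Linear additive Markov processes. In *WWW*, 2017.

[21] J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 9, 1996.
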